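# A Jensen inequality for clearing on determinant-preserving random networks with applications to systemic risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systemic risk measures built on the Eisenberg–Noe model reward the diversification of outside assets because clearing is concave in these assets. We ask what happens when the liabilities are averaged instead, assuming that there are no default costs and that every bank owes something to society. For determinant-preserving random networks, which include networks with independent debtors and the configuration model, we show that Jensen's inequality holds after an explicit change of measure. For mixtures of two networks, this inequality is a form of natural quasiconcavity. Suppose further that total liabilities are fixed and that the shock is independent of the network. Then, under every law-invariant lower semicontinuous quasiconvex risk measure, the mean network is at most as risky as the lower $\delta$-tail of the outcome on the random network. Here $\delta=\det(I-\bar A)$, where $\bar A$ is the mean relative liability matrix. This is optimal among monotone law-invariant bounds that use only a lower bound on $\delta$. Finally, in the configuration model with self-liabilities allowed, the expected payment to society exceeds the payment in the mean network by at most twice the size of the largest contract, whatever the number of banks.

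**Key words:** natural quasiconcavity, Eisenberg–Noe model, systemic risk measure, configuration model, maximum entropy, change of measure

**MSC Codes:** 91G45, 26B25, 60E15, 05C80

## 1 Introduction

Following [9], a systemic risk measure is often written as a composition $R=\rho\circ\Lambda$. The aggregation function $\Lambda$ converts the state of a financial system into its impact on society, and the univariate risk measure $\rho$ evaluates this impact. A standard choice of $\Lambda$ is the total payment received by society in the clearing model of Eisenberg and Noe [13].

Ararat and Aygün [4] study such compositions when $\rho$ is only quasiconvex. In their abstract theory, the inner function is *naturally quasiconcave* in the sense of [19]: its value at a mixture dominates a mixture of its values, possibly with different weights. In their applications, the weights never have to change, since only the outside assets vary and clearing is concave in these assets [13, Lem. 5]. For conditional risk measures, natural quasiconvexity even reduces to convexity under mild conditions [5].

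This suggests a question. *Is clearing naturally quasiconcave when the network itself is mixed, and if so, how do the weights change?* The question has a practical side. Bilateral exposures are rarely observed, and stress tests often replace the unknown network by an average, such as the maximum-entropy matrix. One would like to know how the risk of the average compares with the risk of the networks being averaged.

Earlier comparisons of networks are local, structured, or numerical. In [14], the clearing vector is expanded in a Taylor series in the relative liabilities, which is valid as long as the set of defaulting banks does not change. Mixtures of ring and complete networks are compared in [1] in a symmetric setting, and liability matrices ordered by majorization are compared in [8]. The studies [3, 17] find that maximum entropy tends to understate contagion, although [17] also finds exceptions. For default cascades on configuration models, [2] gives asymptotic results. Jensen's inequality in the outside assets, for a fixed network, is used in [6]. We are not aware of a nonasymptotic comparison between a random network and its mean that holds for arbitrary balance sheets and shocks.

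In this paper, we give such a comparison when all minors of the balance matrix of the network commute with expectation. Theorem 3.1 shows that Jensen's inequality then holds under a new probability measure, whose density is a normalized determinant. Proposition 3.4 shows that, for interbank perturbations, the condition on the minors is necessary if this inequality is to hold around every network.

We then add a random shock that is independent of the network. When total liabilities are fixed, Theorem 4.2 bounds the systemic risk of the mean network by a tail risk of the random network. The bound is optimal in a precise sense, already for configuration models. For these models, in which we allow self-liabilities, Theorem 4.6 gives a second bound by a separate argument: the mean network overstates society's expected loss by at most twice the largest contract.

Several ingredients come from other areas. Determinant-preserving random matrices were introduced in [12], and weighting by a determinant to remove the bias of a matrix inverse is the determinantal averaging of [11]. We combine this idea with the linear systems of the fictitious default algorithm of [13], which lets the default set vary from one realization to another. The case where a single debtor changes its liabilities is related to the line theorem for Markov decision processes in [10]. The tail functionals in our bound are those of [16].

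The paper proceeds as follows. Section 2 describes the model and the random networks. Section 3 contains the main theorem and two converses. Section 4 is devoted to systemic risk measures, and Section 5 concludes. The remaining proofs are in Appendices A, B, and C.

## 2 Clearing and random networks

### 2.1 Preliminaries

Vectors are compared componentwise, and $\wedge$ is the componentwise minimum. We write $\mathbf 1$ for the vector of ones and $e_j$ for the $j$th unit vector. The submatrix of $B$ with rows $I$ and columns $J$ is $B_{IJ}$. The empty determinant equals $1$ and counts as a minor. All random variables are defined on an atomless probability space $(\Omega,\mathcal F,\mathbb P)$.

An $\mathbb R^m$-valued function $g$ on a convex set is *naturally quasiconcave* if, for all points $z_0,z_1$ and every $\lambda\in[0,1]$, there is $\mu\in[0,1]$ such that
$$g((1-\lambda)z_0+\lambda z_1)\ge(1-\mu)g(z_0)+\mu g(z_1).$$
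In this case, $y^{\mathsf T}g$ is quasiconcave for every $y\ge0$, and $f\circ g$ is quasiconvex for every decreasing quasiconvex $f$; see [4, Sect. 3].

### 2.2 Eisenberg–Noe model

Let $N=\{1,\dots,n\}$ be the set of banks, let node $0$ be society, and put $N_0=N\cup\{0\}$. A *network* is a nonnegative matrix $L=(\ell_{ij})_{i,j\in N_0}$ with $\ell_{00}=0$ and $\ell_{i0}>0$ for every $i\in N$. For $i\in N$, the entry $\ell_{ij}$ is the liability of $i$ to $j$. Row $0$ stores the outside assets $x_j=\ell_{0j}$. We write $(L,x)$ for the network obtained from $L$ by replacing its outside assets with $x\in\mathbb R^n_+$.

The total and relative liabilities are
$$b_i=\sum_{j\in N_0}\ell_{ij},\qquad a_{ij}=\frac{\ell_{ij}}{b_i},\qquad A=(a_{ij})_{i,j\in N}.$$
The row sums of $A$ are less than one. By the contraction principle in the $\ell^1$ norm, there is a unique clearing vector $p\in[0,b]$ with
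$$p=b\wedge(x+A^{\mathsf T}p).\tag{2.1}$$
The *recovery rates* are $r_i=p_i/b_i$, and we put $r_0=1$. The *default set* is $\{i\in N\mid r_i<1\}$. The aggregation function of [4, Sect. 6.3] and the *clearing map* are
$$\Lambda(L)=\sum_{i\in N}\ell_{i0}r_i,\qquad g(L)=(\Lambda(L),r_1,\dots,r_n).$$

The *balance matrix* $M=M(L)$ is the linear function of $L$ given by
$$M_{ji}=\ell_{ij}\quad(i\ne j),\qquad M_{jj}=\ell_{jj}-b_j\quad(j\in N),\qquad M_{00}=0.$$
Thus $(Mr)_0=\Lambda(L)$. For $j\in N$, we have $(Mr)_j\ge0$, with equality if $j$ defaults.

For $D\subseteq N$, define
$$K_D=-M_{DD}=(I-A_{DD})^{\mathsf T}\operatorname{diag}(b_i)_{i\in D}.\tag{2.2}$$
The Neumann series shows that $K_D^{-1}$ is nonnegative. From $\det(I-A_{DD})=\exp(-\sum_{k\ge1}\operatorname{tr}(A_{DD}^k)/k)$, we also get
$$0<\delta(L):=\det(I-A)\le\det(I-A_{DD})\le1.\tag{2.3}$$

Let $r^D$ be the unique vector with $r^D_j=1$ for $j\in N_0\setminus D$ and $(Mr^D)_j=0$ for $j\in D$. Its entries may exceed one. Put
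$$g^D(L)=\big((Mr^D)_0,r^D_1,\dots,r^D_n\big).$$
The next lemma is proved in Appendix A.

**Lemma 2.1.** *Let $D\subseteq N$.*

*(i) We have $g(L)\le g^D(L)$, with equality if $D$ is the default set of $L$.*

*(ii) Each component of $\det(K_D(L))\,g^D(L)$ is a linear combination of minors of $M(L)$, with coefficients that do not depend on $L$.*

In particular, $g=\min_Dg^D$ is continuous and depends on $L$ only through $M(L)$. We allow self-liabilities $\ell_{jj}$ because they occur in the configuration model. They cancel in $M(L)$, so deleting them does not change $g$.

### 2.3 Determinant-preserving networks

A *random network* is a bounded random matrix $L$ whose realizations are networks. Its mean $\bar L=\mathbb E[L]$ is again a network.

**Definition 2.2** (cf. [12, Sect. 4]). A bounded random matrix $B$ is *determinant preserving* if $\mathbb E[\det B_{IJ}]=\det\mathbb E[B_{IJ}]$ whenever $|I|=|J|$. A random network $L$ is determinant preserving if $M(L)$ is.

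The following facts are elementary, and (i) is a case of the closure properties in [12]. A proof is included in Appendix A.

**Lemma 2.3.** *(i) If $B$ is determinant preserving and $C,U,V$ are deterministic, then $C+UBV$ is determinant preserving.*

*(ii) A bounded random matrix with independent columns, or with independent rows, is determinant preserving.*

*(iii) A uniformly distributed permutation matrix is determinant preserving.*

By (i), replacing the outside assets with a deterministic vector keeps a network determinant preserving. The lemma also gives three families of examples.

**Example 2.4** (Independent debtors). Suppose that the rows of $L$ are independent, with arbitrary dependence within each row. Then $M(L)$ has independent columns, so $L$ is determinant preserving.

**Example 2.5** (Rank-one mixtures). Suppose that $L$ takes two values $L_0,L_1$ with $M(L_1)-M(L_0)=uv^{\mathsf T}$. Then $M(L)=M(L_0)+u\xi v^{\mathsf T}$ for a Bernoulli variable $\xi$, so $L$ is determinant preserving. This covers any change in the liabilities of a single debtor. It also covers the debt swaps studied in [15], where the difference is a multiple of $(e_k-e_l)(e_i-e_j)^{\mathsf T}$, and bilateral netting, where it is a multiple of $(e_i-e_j)(e_i-e_j)^{\mathsf T}$.

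**Example 2.6** (Configuration model). Fix the outside assets and the liabilities to society. There are $T\ge1$ *contracts*, and contract $s$ has size $c_s>0$ and debtor $d(s)\in N$. There are also $T$ *slots*, and slot $\sigma$ has holder $h(\sigma)\in N$. A uniformly distributed bijection $\pi$ assigns contracts to slots, and
$$\ell_{ij}=\sum_sc_s1_{\{d(s)=i,\ h(\pi(s))=j\}},\qquad i,j\in N.$$
The total liabilities are deterministic. Hence $M(L)=C+U\Pi V$, where $\Pi$ is the matrix of $\pi$ and $C,U,V$ are deterministic, and $L$ is determinant preserving.

If $w_j$ is the fraction of slots held by bank $j$, then
$$\bar\ell_{ij}=(b_i-\ell_{i0})w_j\quad(i,j\in N),\qquad\delta(\bar L)=\sum_{j\in N}w_ja_{j0}.\tag{2.4}$$
The second formula holds because the relative liability matrix of $\bar L$ has rank one. When the contracts have equal sizes, each bank has the same total interbank assets and liabilities in every realization. Then $\bar L$ is the maximum-entropy network with these totals, with no constraint on the diagonal.

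## 3 Natural quasiconcavity of the clearing map

### 3.1 The main theorem

**Theorem 3.1.** *Let $L$ be a determinant-preserving random network, and let $D$ be the default set of $\bar L$. Then*
$$g(\bar L)\ge\mathbb E_{\mathbb Q}[g(L)],\qquad\text{where}\qquad\frac{d\mathbb Q}{d\mathbb P}=\frac{\det K_D(L)}{\mathbb E[\det K_D(L)]}.\tag{3.1}$$
*If the total liabilities $b_1,\dots,b_n$ are deterministic, then $d\mathbb Q/d\mathbb P\le1/\delta(\bar L)$.*

**Proof.** By (2.2) and (2.3), $\det K_D(L)>0$. Its expectation is $\det K_D(\bar L)$, since it is a minor of $M(L)$ up to sign. We use the equality in Lemma 2.1(i), then Lemma 2.1(ii), and then the inequality in Lemma 2.1(i):
$$\det K_D(\bar L)\,g(\bar L)=\det K_D(\bar L)\,g^D(\bar L)=\mathbb E\big[\det K_D(L)\,g^D(L)\big]\ge\mathbb E\big[\det K_D(L)\,g(L)\big].$$
This is (3.1). If $b$ is deterministic, then the relative liability matrix of $\bar L$ is $\bar A=\mathbb E[A]$, and the density equals $\det(I-A_{DD})/\det(I-\bar A_{DD})$. By (2.3), the numerator is at most $1$ and the denominator is at least $\delta(\bar L)$. ∎

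If only the outside assets are random, then $\mathbb Q=\mathbb P$ and we recover the classical concavity. In general, we obtain the following.

**Corollary 3.2.** *(i) In the setting of Theorem 3.1, every decreasing, lower semicontinuous, quasiconvex function $f\colon\mathbb R^{n+1}\to[-\infty,+\infty]$ satisfies $f(g(\bar L))\le\operatorname{ess\,sup}f(g(L))$.*

*(ii) Let $L_0,L_1$ be networks with $\operatorname{rank}(M(L_1)-M(L_0))\le1$. For $\lambda\in[0,1]$, let $L_\lambda=(1-\lambda)L_0+\lambda L_1$ have default set $D$. Then*
$$g(L_\lambda)\ge(1-\mu)g(L_0)+\mu g(L_1),\qquad\mu=\lambda\,\frac{\det K_D(L_1)}{\det K_D(L_\lambda)}\in[0,1].$$
*In particular, $g$ is naturally quasiconcave on the segment joining $L_0$ and $L_1$.*

**Proof.** A sublevel set of $f$ is closed and convex. If it contains $g(L)$ almost surely, then it contains $\mathbb E_{\mathbb Q}[g(L)]$. It then contains $g(\bar L)$ by (3.1) and monotonicity, which proves (i). For (ii), apply Theorem 3.1 to Example 2.5 with $\mathbb P\{L=L_1\}=\lambda$. The same argument applies to every subsegment. ∎

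**Remark 3.3.** For deterministic $b$, the measure $\mathbb Q$ has a simple meaning. Given $L$, let each bank $i\in D$ independently select one creditor, choosing $j\in N_0$ with probability $a_{ij}$. By the matrix-tree theorem, $\det(I-A_{DD})$ is the probability that the selections contain no cycle. Hence $\mathbb Q$ describes the network conditioned on the absence of such a cycle. It discounts the realizations in which payments circulate among defaulting banks.

### 3.2 Two converses

A *rewiring* is a real matrix $\Delta=(\Delta_{ij})_{i,j\in N_0}$ that vanishes on row $0$, column $0$, and the diagonal. It changes only interbank liabilities. We define $M(\Delta)$ by linearity. The next proposition, proved in Appendix B, shows that the hypotheses above are needed if the conclusions are to hold around every network.

**Proposition 3.4.** *(i) Let $\Delta$ be a bounded random rewiring with mean zero. Then (3.1) holds for every random network of the form $L=\bar L+\Delta$ if and only if $M(\Delta)$ is determinant preserving.*

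*(ii) Let $\Delta\ne0$ be a deterministic rewiring. Then $g$ is naturally quasiconcave on every segment of networks parallel to $\Delta$ if and only if $M(\Delta)$ has rank one. Whatever the rank, $g$ fails to be concave on some such segment.*

Thus every rank-one rewiring gives a clearing map that is naturally quasiconcave but not concave. For higher rank, the mean network can be worse for society than each realization.

**Example 3.5.** Take four banks with $x=(4,0,0,1)$ and $(\ell_{10},\ell_{20},\ell_{30},\ell_{40})=(2,1,4,1)$. Let $\ell_{14}=2$, $\ell_{24}=3$, and $\ell_{12}=\ell_{23}=\ell_{31}=t$, with no other liabilities. Changing $t$ is a rewiring of rank two. With $s=t/(4+t)$,
$$(r_1,r_2,r_3)=\frac{(1,s,s^2)}{1+s+s^2},\qquad\Lambda=1+\frac{2+s+4s^2}{1+s+s^2}.$$
Hence $\Lambda=3$ at both $t=0$ and $t=4$, whereas $\Lambda=38/13<3$ at $t=2$. Cancelling half of the cycle is worse than keeping it and worse than cancelling all of it.

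## 4 Applications to systemic risk measures

### 4.1 General results

A *shock* is an $\mathbb R^n_+$-valued random vector $X$ of outside assets. We compare the systemic risk $\rho(\Lambda(L,X))$ of a random network with the figure $\rho(\Lambda(\bar L,X))$ reported by a stress test on its mean. Both aggregate outcomes are bounded, so $X$ need not be integrable.

**Definition 4.1.** A function $\rho\colon L^\infty\to[-\infty,+\infty]$ is *consistent* if it is lower semicontinuous in the norm topology, and $\rho(Y)\le\rho(Y')$ whenever $\mathbb E[u(Y)]\ge\mathbb E[u(Y')]$ for all increasing concave $u\colon\mathbb R\to\mathbb R$.

A consistent function is decreasing and law invariant. On an atomless space, every decreasing, law-invariant, norm-lower semicontinuous, quasiconvex function on $L^\infty$ is consistent; see [7, 18]. Our results therefore apply to all law-invariant lower semicontinuous quasiconvex risk measures. The proofs use only Definition 4.1.

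For $Y\in L^\infty$ and $\delta\in(0,1]$, the *lower $\delta$-tail* of $Y$ is $Y_\delta=q_Y(\delta U)$, where $q_Y$ is a quantile function of $Y$ and $U$ is uniform on $(0,1)$. Its law is given by
$$\mathbb P\{Y_\delta\le t\}=1\wedge\frac{\mathbb P\{Y\le t\}}{\delta}.\tag{4.1}$$
The functional $Y\mapsto\rho(Y_\delta)$ is the tail risk measure generated by $\rho$, as in [16].

**Theorem 4.2.** *Let $\rho$ be consistent and let $\delta\in(0,1]$.*

*(i) Let $L$ be a determinant-preserving random network with deterministic total liabilities and $\delta(\bar L)\ge\delta$. Then, for every shock $X$ independent of $L$,*
$$\rho\big(\Lambda(\bar L,X)\big)\le\rho\big(\Lambda(L,X)_\delta\big).\tag{4.2}$$

*(ii) Let $\delta<1$, and let $\tilde\rho\colon L^\infty\to[-\infty,+\infty]$ be decreasing and law invariant. Suppose that*
$$\rho\big(\Lambda(\bar L,X)\big)\le\tilde\rho\big(\Lambda(L,X)\big)$$
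*for every configuration model $L$ with equal contract sizes and $\delta(\bar L)\ge\delta$, on any number of banks, and every bounded shock $X$ independent of $L$. Then $\tilde\rho(Y)\ge\rho(Y_\delta)$ for every nonnegative $Y\in L^\infty$.*

**Proof.** We prove (i) here and (ii) in Appendix C. For each $x\in\mathbb R^n_+$, Theorem 3.1 gives a density $Z(L,x)\in(0,1/\delta]$ with
$$\Lambda(\bar L,x)\ge\mathbb E[Z(L,x)\Lambda(L,x)].$$
This density depends on $x$ only through the default set of $(\bar L,x)$, so it is jointly measurable. Put $Y=\Lambda(L,X)$ and $d\mathbb Q=Z(L,X)\,d\mathbb P$. By independence, $\mathbb Q$ is a probability measure.

Let $u$ be increasing and concave. Applying Jensen's inequality for each $x$ and integrating against the law of $X$, we get
$$\mathbb E\big[u(\Lambda(\bar L,X))\big]\ge\mathbb E_{\mathbb Q}[u(Y)].$$
The bound on the density and (4.1) give $\mathbb Q\{Y\le t\}\le\mathbb P\{Y_\delta\le t\}$ for every $t$. Hence $\mathbb E_{\mathbb Q}[u(Y)]\ge\mathbb E[u(Y_\delta)]$, and consistency yields (4.2). ∎

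The proof of (i) remains valid when $\Lambda$ is replaced by $\psi\circ g$, where $\psi\colon\mathbb R^{n+1}\to\mathbb R$ is increasing and concave. The total payment $\sum_ip_i$ is one example.

The next corollary identifies the risk measures for which no correction is needed.

**Corollary 4.3.** *Let $\rho$ be consistent and let $\delta\in(0,1)$. The inequality $\rho(\Lambda(\bar L,X))\le\rho(\Lambda(L,X))$ holds for all $n$ and all pairs $(L,X)$ in Theorem 4.2(i) if and only if $\rho(Y)=\rho(\operatorname{ess\,inf}Y)$ for every nonnegative $Y\in L^\infty$.*

**Proof.** Suppose that the inequality holds, and let $Y\ge0$. Theorem 4.2(ii) with $\tilde\rho=\rho$ gives $\rho(Y)\ge\rho(Y_\delta)$. By iteration, $\rho(Y)\ge\rho(Y_{\delta^k})$ for every $k$. Since $Y_{\delta^k}\to\operatorname{ess\,inf}Y$ uniformly, lower semicontinuity gives $\rho(Y)\ge\rho(\operatorname{ess\,inf}Y)$. Monotonicity gives the reverse inequality. The converse follows from (4.2), because $Y$ and $Y_\delta$ have the same essential infimum. ∎

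Averaging the outside assets never increases a consistent measure of risk. Averaging the network has this property only for worst-case measures.

### 4.2 Examples

The average value-at-risk $\operatorname{AVaR}_\alpha(Y)=-\frac1\alpha\int_0^\alpha q_Y(t)\,dt$ is consistent for each $\alpha\in(0,1]$. For this choice, (4.2) becomes
$$\operatorname{AVaR}_\alpha\big(\Lambda(\bar L,X)\big)\le\operatorname{AVaR}_{\alpha\delta}\big(\Lambda(L,X)\big).\tag{4.3}$$
By Theorem 4.2(ii), the level $\alpha\delta$ cannot be increased.

The determinant $\delta(\bar L)$ can be exponentially small in $n$, for instance when $\bar L$ consists of many disjoint cycles. For maximum-entropy networks, it has lower bounds that do not depend on $n$.

**Example 4.4** (Configuration model). By (2.4), $\delta(\bar L)$ is a weighted average of the shares of debt owed to society. Suppose that each bank owes at least 80% of its debt to society. Then the average value-at-risk at level 5% on the mean network is at most the average value-at-risk at level 4% on the random network. This holds for every number of banks, every choice of contracts and slots, and every shock independent of the network.

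**Example 4.5** (Maximum entropy with zero diagonal). When self-liabilities are excluded, a maximum-entropy network with positive off-diagonal entries satisfies $\bar a_{ii}=0$ and $\bar a_{ij}=u_iv_j$ for distinct $i,j\in N$, where $u,v$ are positive vectors. Put $y_i=\sqrt{u_iv_i}$. Then $\bar A$ is diagonally similar to $yy^{\mathsf T}-\operatorname{diag}(y_i^2)$. This symmetric matrix has at most one positive eigenvalue, which cannot exceed the largest row sum of $\bar A$. Hence
$$\delta(\bar L)\ge\min_{i\in N}\bar a_{i0}.$$
Thus (4.2) holds with $\delta=\min_i\bar a_{i0}$ for every random network with this mean, independent debtors, and deterministic total liabilities.

### 4.3 An additive bound for the configuration model

The networks that establish the optimality of (4.2) have very large contracts. When contracts are small, the following bound is more informative.

**Theorem 4.6.** *Let $L$ be a configuration model as in Example 2.6, and let $c=\max_sc_s$. Then*
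$$\mathbb E[\Lambda(L,x)]\le\Lambda(\bar L,x)+2c,\qquad x\in\mathbb R^n_+.\tag{4.4}$$
*Consequently, for every consistent $\rho$ and every shock $X$ independent of $L$,*
$$\rho\big(\Lambda(\bar L,X)+2c\big)\le\rho\big(\Lambda(L,X)\big).\tag{4.5}$$

For translative $\rho$, the mean network therefore overstates systemic risk by at most $2c$. The bound involves neither the number of banks nor $\delta(\bar L)$.

The proof rests on the fact that different slots receive similar payments on average. Fix $x$. Let $z_\sigma=c_sr_{d(s)}$, with $s=\pi^{-1}(\sigma)$, be the payment received in slot $\sigma$. Put $\gamma_\sigma=a_{h(\sigma)0}$, and let $(\xi_\sigma)$ be independent Bernoulli variables with means $(\gamma_\sigma)$. The next lemma is proved in Appendix C.

**Lemma 4.7.** *For distinct slots $\sigma,\tau$,*
$$\big|\mathbb E[z_\sigma-z_\tau]\big|\le c\,\mathbb E\left[\frac{2}{2+\sum_{\nu\ne\sigma,\tau}\xi_\nu}\right].$$

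**Proof of Theorem 4.6.** Let $D$ be the default set of $(\bar L,x)$. Let $\mathcal S$ be the set of slots held by banks in $D$, and let $k$ be the number of other slots. Define
$$\gamma=\sum_{\sigma\in\mathcal S}\gamma_\sigma,\qquad\theta=\frac{\gamma}{\gamma+k},\qquad v_i=a_{i0}+(1-a_{i0})\theta,\qquad\Gamma=\sum_{i\in D}v_ix_i+\sum_{i\in N\setminus D}v_ib_i.$$
Here $\gamma+k>0$, because every $\gamma_\sigma$ is positive.

In each realization, $\sum_\sigma z_\sigma=\sum_i(1-a_{i0})p_i$, so that
$$\Lambda(L,x)=\sum_{i\in N}v_ip_i-\theta\sum_\sigma z_\sigma.$$
We bound $p_i$ by $x_i+\sum_{h(\sigma)=i}z_\sigma$ for $i\in D$, and by $b_i$ otherwise. Since $v_{h(\sigma)}-\theta=(1-\theta)\gamma_\sigma$, this gives
$$\Lambda(L,x)\le\Gamma+(1-\theta)\sum_{\sigma\in\mathcal S}\gamma_\sigma z_\sigma-\theta\sum_{\tau\notin\mathcal S}z_\tau=\Gamma+\frac1{\gamma+k}\sum_{\tau\notin\mathcal S}\sum_{\sigma\in\mathcal S}\gamma_\sigma(z_\sigma-z_\tau).\tag{4.6}$$

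By (2.4), the same calculation applies to the mean network, with the total interbank payment divided equally among the slots. There the bounds on $p_i$ are equalities by the choice of $D$, and the double sum vanishes. Hence $\Lambda(\bar L,x)=\Gamma$.

Fix a slot $\tau$ and put $S=\sum_{\nu\ne\tau}\xi_\nu$. For $\sigma\ne\tau$, the variables $\xi_\sigma$ and $S-\xi_\sigma$ are independent. Lemma 4.7 therefore gives
$$\sum_{\sigma\ne\tau}\gamma_\sigma\big|\mathbb E[z_\sigma-z_\tau]\big|\le2c\sum_{\sigma\ne\tau}\mathbb E\left[\frac{\xi_\sigma}{2+S-\xi_\sigma}\right]=2c\,\mathbb E\left[\frac S{1+S}\right]\le2c.$$
Taking expectations in (4.6), we obtain $\mathbb E[\Lambda(L,x)]\le\Gamma+2ck/(\gamma+k)$, which proves (4.4).

By independence, $\Lambda(\bar L,X)+2c\ge\mathbb E[\Lambda(L,X)\mid X]$. The conditional Jensen inequality and consistency now give (4.5). ∎

**Example 4.8.** An error of order $c$ cannot be avoided. Take two contracts of size $c$. Bank 1 is the debtor of one contract, holds one slot, and has $x_1=\ell_{10}=c$. Bank 2 is the debtor of the other contract and has no assets. Bank 3 holds the other slot and has $x_3=\ell_{30}$. Then $r_1$ equals $1$ or $1/2$ with equal probabilities, while $r_1=2/3$ in the mean network. Hence
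$$\mathbb E[\Lambda(L)]=\Lambda(\bar L)+\frac c{12}.$$
The measure $\mathbb Q$ of Theorem 3.1 gives the two realizations the weights $1/3$ and $2/3$, and (3.1) holds with equality.

## 5 Conclusion

When the liabilities of an Eisenberg–Noe network are averaged in a determinant-preserving way, clearing satisfies Jensen's inequality under a measure that discounts cycles of defaulting banks. For mixtures of two networks, this supplies the changed weight in the definition of natural quasiconcavity. With fixed total liabilities and an independent shock, it yields the optimal tail bound of Theorem 4.2. For the configuration model, there is also an additive bound of twice the largest contract.

These comparisons are one-sided. They limit how much the mean network can overstate risk, and they do not limit how much it can understate it. They do not cover default costs or the configuration model conditioned on having no self-liabilities. The best constant in (4.4) lies between $1/12$ and $2$, and we have not determined it.

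## A Proofs of the results in Section 2

**Proof of Lemma 2.1.** Write $D^c=N_0\setminus D$. Since $(Mr)_j\ge0$ for $j\in D$ and the matrix $M_{DD^c}$ is nonnegative,
$$K_Dr_D\le M_{DD^c}r_{D^c}\le M_{DD^c}\mathbf 1=K_Dr^D_D.$$
Multiplying by $K_D^{-1}\ge0$ gives $r\le r^D$ on $D$, and this is clear outside $D$. Both inequalities in the display are equalities when $D$ is the default set. As row $0$ of $M$ is nonnegative, (i) follows.

For (ii), note that $r^D_D=\sum_{k\in D^c}K_D^{-1}M_{Dk}$. For $j\in D$, Cramer's rule expresses $\det(K_D)\,r^D_j$ as a signed sum of the minors with rows $D$ and columns $(D\setminus\{j\})\cup\{k\}$, over $k\in D^c$. For $j\in N\setminus D$, the component is $\det K_D=(-1)^{|D|}\det M_{DD}$. Finally, the Schur complement formula gives
$$\det(K_D)\,(Mr^D)_0=\sum_{k\in D^c}\det(K_D)\big(M_{0k}+M_{0D}K_D^{-1}M_{Dk}\big)=(-1)^{|D|}\sum_{k\in D^c}\det\begin{pmatrix}M_{0k}&M_{0D}\\M_{Dk}&M_{DD}\end{pmatrix}.$$
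Each determinant on the right is a minor of $M$ up to sign. ∎

**Proof of Lemma 2.3.** By the expansion of the determinant of a sum and the Cauchy–Binet formula, each minor of $C+UBV$ is a fixed linear combination of minors of $B$. This gives (i). In (ii), each term in the Leibniz expansion of a minor is a product of independent factors.

For (iii), exchanging two rows of a uniform permutation matrix preserves its law and reverses the sign of every minor containing both rows. Hence all minors of order at least two have mean zero. The corresponding minors of the mean matrix vanish too, since that matrix has rank one. Minors of order at most one always commute with expectation. ∎

## B Proof of Proposition 3.4

The sufficiency statements follow from Lemma 2.3(i), Theorem 3.1, and Corollary 3.2(ii). We prove the remaining claims.

In this appendix, $r=(r_1,\dots,r_n)$ and $K=K_N$. Let $H$ be the $N\times N$ block of $M(\Delta)$; the other entries of $M(\Delta)$ vanish. Adding $\Delta$ to a network replaces $K$ by $K-H$, and
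$$\mathbf 1^{\mathsf T}H=0,\qquad\mathbf 1^{\mathsf T}K=(\ell_{10},\dots,\ell_{n0}).$$
Every matrix with negative off-diagonal entries and positive column sums is the matrix $K$ of some network. Suppose that
$$\mathbf 1^{\mathsf T}x<\min_{i\in N}\ell_{i0}.\tag{B.1}$$
From $Kr\le x$ we get $\sum_i\ell_{i0}r_i\le\mathbf 1^{\mathsf T}x$, so every bank defaults. Therefore $r=K^{-1}x$ and $\sum_i\ell_{i0}r_i=\mathbf 1^{\mathsf T}x$. Rewiring does not affect (B.1).

**Part (i).** Choose $\kappa$ with $|\Delta_{ij}|\le\kappa$ almost surely for all $i,j$. Let $\mathcal O$ be the nonempty open convex set of matrices with off-diagonal entries less than $-\kappa$ and positive column sums. Take $\bar L$ with $K\in\mathcal O$ and with $x\ge0$ satisfying (B.1). Then $\bar L+\Delta$ is a random network. Writing $F(K)=\mathbb E[\det(K-H)]$, we obtain from (3.1) that
$$K^{-1}x\ge\frac{\mathbb E[\operatorname{adj}(K-H)]\,x}{F(K)}.$$
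Both sides have the same inner product $\mathbf 1^{\mathsf T}x$ with the strictly positive vector $(\ell_{i0})_{i\in N}$, so they are equal. Since $x$ ranges over a set with nonempty interior,
$$\frac{\operatorname{adj}K}{\det K}=\frac{\mathbb E[\operatorname{adj}(K-H)]}{F(K)},\qquad K\in\mathcal O.$$

By Jacobi's formula, $\log\det$ and $\log F$ have the same gradient on $\mathcal O$. Hence the polynomial $F$ is a constant multiple of $\det$. On the other hand,
$$F(K)=\sum_{|I|=|J|}\pm\,\mathbb E[\det H_{IJ}]\,\det K_{N\setminus I,\,N\setminus J}.$$
Distinct minors of $K$ share no monomials, so they are linearly independent. Thus $\mathbb E[\det H_{IJ}]=0$ for all nonempty $I,J$ of equal size. Since $\mathbb E[H]=0$, the matrix $M(\Delta)$ is determinant preserving.

**Part (ii).** Fix $K^0$ with negative off-diagonal entries and positive column sums. The vectors $r$ for which $x=K^0r$ is strictly positive and satisfies (B.1) form a nonempty open set. As $H\ne0$, we may choose one with $v:=Hr\ne0$.

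Keep $r$ fixed and let $K$ vary near $K^0$, with $x=Kr$. All the strict inequalities persist, and $K^{-1}v$ covers an open set. We can therefore choose $K$ with $HK^{-1}v\ne0$. If $\operatorname{rank}H\ge2$, we can also arrange that $HK^{-1}v\notin\mathbb Rv$.

Let $L$ be a network with this $K$ and $x$. For small $|t|$, the matrix $L+t\Delta$ is a network with recovery vector $(K-tH)^{-1}x$. For small $\zeta\in\mathbb R^n$, the vector $y=K^{\mathsf T}(\mathbf 1+\zeta)$ is positive. Since $\mathbf 1^{\mathsf T}H=0$, the function $\varphi(t)=y^{\mathsf T}(K-tH)^{-1}x$ satisfies
$$\varphi'(0)=\zeta^{\mathsf T}v,\qquad\varphi''(0)=2\zeta^{\mathsf T}HK^{-1}v.$$
We can choose $\zeta$ with $\varphi''(0)>0$, so $g$ is not concave in the direction $\Delta$. If $\operatorname{rank}H\ge2$, we can choose $\zeta$ with $\varphi'(0)=0$ as well. Then $\varphi$ has a strict local minimum at $0$, so $g$ is not naturally quasiconcave in that direction. ∎

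## C Proofs of the results in Section 4

**Proof of Theorem 4.2(ii).** Fix a nonnegative $Y\in L^\infty$, a constant $C>\|Y\|_\infty$, and $\varepsilon\in(0,1)$. Choose integers $T>k\ge1$ with
$$0\le\delta T-k\le\varepsilon.$$
For rational $\delta$, we can take $k=\delta T$. For irrational $\delta$, such integers exist because the fractional parts of $\delta T$ are dense in $[0,1]$. Put $m=T-k$, and define the common contract size $c>0$ by $C/(C+c)=\varepsilon/m$.

Consider the following configuration model and shock.

- Each of the banks $1,\dots,m$ is the debtor of one contract and holds one slot. It has outside assets $C$ and owes $C$ to society.
- Bank $m+1$ is the debtor of the other $k$ contracts. It has no slots or outside assets and owes $1$ to society.
- Bank $m+2$ holds the other $k$ slots. It has no outside assets and owes $\varepsilon$ to society.
- Bank $m+3$ has no contracts or slots and owes $C$ to society. Its outside assets $W$ are distributed as $Y_\delta$ and are independent of $\pi$.

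By (2.4), $\delta(\bar L)=(k+\varepsilon)/T\ge\delta$.

In the mean network, bank $m+1$ pays nothing, and the first $m$ banks make a common payment $p_*$. By (2.1),
$$p_*\le C+\frac mT\Big(1-\frac\varepsilon m\Big)p_*=C+(1-\delta(\bar L))p_*.$$
Hence $p_*\le C/\delta$. Together these banks pay $\varepsilon p_*$ to society, and bank $m+2$ pays at most $\varepsilon$. Therefore
$$\Lambda(\bar L,X)\le W+\varepsilon(1+C/\delta).\tag{C.1}$$

In the random network, let $E$ be the event that some of the first $m$ banks form a directed cycle, possibly of length one. Let $B$ be the $m\times m$ block of the permutation matrix that belongs to these banks. On $E$, the matrix $B$ has eigenvalue $1$. Outside $E$, it is nilpotent. Thus $\det(I-B)=1_{E^c}$, and Lemma 2.3 gives
$$\mathbb P(E^c)=\det\big(I-\tfrac1T\mathbf 1\mathbf 1^{\mathsf T}\big)=1-\frac mT=\frac kT\le\delta.$$

The clearing equations of the banks on a cycle involve only those banks, and their unique solution is full payment. Consequently, $\Lambda(L,X)\ge W+C1_E$. For $t<C$, independence and (4.1) give
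$$\mathbb P\{W+C1_E\le t\}=\mathbb P(E^c)\,\mathbb P\{W\le t\}\le\mathbb P\{Y\le t\}.$$
For $t\ge C$, the last probability is $1$. Thus $\Lambda(L,X)$ dominates $Y$ in the first stochastic order. Since $\tilde\rho$ is decreasing and law invariant, $\tilde\rho(\Lambda(L,X))\le\tilde\rho(Y)$.

Combining this with (C.1) and the hypothesis, we get
$$\rho\big(Y_\delta+\varepsilon(1+C/\delta)\big)\le\rho\big(\Lambda(\bar L,X)\big)\le\tilde\rho\big(\Lambda(L,X)\big)\le\tilde\rho(Y).$$
Letting $\varepsilon\downarrow0$ and using the lower semicontinuity of $\rho$ completes the proof. ∎

**Proof of Lemma 4.7.** Let $s_1=\pi^{-1}(\sigma)$ and $s_2=\pi^{-1}(\tau)$. Let $\pi'$ be obtained from $\pi$ by exchanging the slots of these two contracts. Then $\pi'$ is also uniform. Write $y_s=c_sp_{d(s)}/b_{d(s)}$ for the payment on contract $s$, and use primes for the quantities under $\pi'$. We have $z_\sigma=y_{s_1}$, $z_\tau=y_{s_2}$, $z'_\sigma=y'_{s_2}$, and $z'_\tau=y'_{s_1}$. Hence
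$$2\big|\mathbb E[z_\sigma-z_\tau]\big|=\big|\mathbb E[z_\sigma-z_\tau+z'_\sigma-z'_\tau]\big|\le\mathbb E\big[|y_{s_1}-y'_{s_1}|+|y_{s_2}-y'_{s_2}|\big].\tag{C.2}$$

Let $A^\circ$ be obtained from $A$ by removing the contributions of $s_1$ and $s_2$, keeping the denominators $b_i$. This matrix is the same under $\pi$ and $\pi'$. Equation (2.1) reads
$$p=b\wedge\big(x+(A^\circ)^{\mathsf T}p+z_\sigma e_{h(\sigma)}+z_\tau e_{h(\tau)}\big),$$
and likewise with primes. All slot payments lie in $[0,c]$, so componentwise
$$|p-p'|\le(A^\circ)^{\mathsf T}|p-p'|+c\,(e_{h(\sigma)}+e_{h(\tau)}).$$
With $G=(I-A^\circ)^{-1}\ge0$, it follows that
$$|p_i-p'_i|\le c\,(G_{h(\sigma)i}+G_{h(\tau)i}),\qquad i\in N.\tag{C.3}$$

Consider the following random walk. From bank $i$, it moves to society with probability $a_{i0}$. Otherwise it selects a contract $s$ with $d(s)=i$, each with probability $c_s/b_i$, and moves through the slot $\pi(s)$ to its holder. The walk stops on reaching society or on entering $\sigma$ or $\tau$.

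Given $\pi$, the entry $G_{ji}$ is the expected number of visits to $i$ by the walk started at $j$. Therefore
$$q_j:=\mathbb E\Bigg[\sum_{s\in\{s_1,s_2\}}G_{j\,d(s)}\frac{c_s}{b_{d(s)}}\Bigg]$$
is the unconditional probability that this walk stops at $\sigma$ or $\tau$. By (C.2) and (C.3),
$$2\big|\mathbb E[z_\sigma-z_\tau]\big|\le c\,(q_{h(\sigma)}+q_{h(\tau)}).\tag{C.4}$$

To bound $q_j$, we generate $\pi$ together with the walk. Take a uniform ordering of the slots, independent of $(\xi_\nu)$. Assign the $l$th slot in this ordering to the $l$th distinct contract selected by the walk. When the walk passes through a slot $\nu$ for the first time, let its next step go to society exactly when $\xi_\nu=1$. Make all other choices with fresh randomness and the appropriate conditional probabilities. Each new contract receives a uniformly chosen unused slot, and each $\xi_\nu$ is used at most once, so the walk has the correct law.

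If the walk stops at $\sigma$ or $\tau$, then it has passed through every slot $\nu$ that precedes both of them in the ordering, and $\xi_\nu=0$ for each such slot. Hence $\sigma$ or $\tau$ comes first among the slots in
$$\{\sigma,\tau\}\cup\{\nu\mid\xi_\nu=1\}.$$
Given $(\xi_\nu)$, this event has probability $2/(2+\sum_{\nu\ne\sigma,\tau}\xi_\nu)$. The expectation of this quantity therefore bounds $q_j$ for every $j$, and (C.4) gives the result. ∎
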